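# Asymptotic Limits of Smoothing for the Random Matrix Model with Velocity-Aligned Extent

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the extent of an object is aligned with its velocity, shape and motion carry information about each other. We determine how accurately such an object can be smoothed. The model is planar, with constant velocity dynamics, a rigid non-circular elliptic extent, and a fixed number of Gaussian detections per scan. The results are for the steady state and are asymptotic: the smoothing window contains many scans, and the heading changes little within it. We give a closed form smoother, and lower bounds valid for every estimator, for the along-track, cross-track and extent errors. They involve a number $\kappa$, assumed bounded, that compares the size of the object with the distance over which it keeps its heading. The upper and lower bounds agree for the extent, and agree within a factor $(1+\kappa)^{1/2}$ for the position. The smoother is therefore asymptotically Bayes optimal, with explicit constants, when $\kappa\to0$. For a fixed object observed at a growing detection rate $\lambda$, the optimal cross-track mean square error has order $\lambda^{-7/8}$. Linear smoothing of the centroids gives only $\lambda^{-3/4}$, and the order $\lambda^{-1}$ predicted by linearisation about a straight track is unattainable.

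## I. Introduction

An extended object produces several detections per scan, and their spread reveals its size and orientation [2]. In the random matrix model [3], [4], the detections are Gaussian around the position of the object, with a covariance matrix called the extent.

Granström and Bramstång [1] derived smoothers for this model. Their recursions rest on density approximations, which leaves open how close they come to the Bayes smoother. Their simulations raise a related question. The true extent was aligned with the velocity, and on constant velocity tracks the best results came from a mismatched coordinated turn smoother. They attributed this in part to the rotations that velocity noise induces in the extent. In all their smoothers, however, the kinematic backward pass is the Rauch–Tung–Striebel (RTS) recursion. How much can be gained from the coupling between motion and extent, and which smoother gains it?

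Several filters model the rotation of the extent [5], [6] or estimate its orientation [7], [8]. Posterior Cramér–Rao bounds for extended objects are given in [9], [10]. Linearised filters are known to be efficient in certain small noise models [11]. We know of no earlier matching upper and lower bounds for a model with velocity-aligned extent.

This paper treats the constant velocity scenario of [1], with fixed axis lengths and no missed detections, in the asymptotic regime of Assumption 2 below. The contributions are:

- A closed form smoother, with exact asymptotic expressions for its three mean square errors.
- Lower bounds for all estimators. They match these expressions when $\kappa\to0$, and match them within an explicit factor when $\kappa$ is bounded.
- The cross-track rate $\lambda^{-7/8}$ for a fixed object. In that limit the conditional smoother of [1] loses an unbounded factor.

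Some ingredients are known. Zero lateral velocity is a standard pseudo-measurement in vehicle navigation [12], and our first pass uses the spline kernel of [13]. The lower bounds use the van Trees inequality with state-dependent directions [14], [15]. The directions that we construct move the track sideways by varying the speed in step with the heading. This is a random analogue of steering by sinusoids [16].

Sections II and III give the problem and the model. Section IV presents the smoother and Section V the lower bounds. Section VI compares the results with linear smoothing, and Section VII concludes. The proofs are in the Appendix.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $e_1,e_2$ | standard basis of $\mathbb R^2$ |
| $f*g$, $f'$ | convolution and derivative in time |
| $\Vert f\Vert_k$ | norm in $L^k(\mathbb R)$ |
| $A\sim B$, $A\lesssim B$ | $A/B\to1$, and $A/B$ bounded above |
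| $K$ | kernel with transfer function $1/(1+\omega^4)$ |
| $G_j$ | kernel with transfer function $1/D_j$, where $D_j=\beta^{-2}+j\omega^2+\omega^4$ |
| $E_\mu$ | the kernel $\frac\mu2e^{-\mu\vert t\vert}$ |

## II. Problem formulation

Scans are made at the times $t\in T\mathbb Z$. The object has position $p_t$, velocity $v_t$ and extent $X_t$. Let $m_t=v_t/|v_t|$ be its direction of motion, $\theta_t$ the angle of $m_t$, and $n_t$ the rotation of $m_t$ by $\pi/2$.

A steady state smoother uses all scans to form an estimate $\hat p$ of $p_0$ and a symmetric estimate $\hat X$ of $X_0$. With $a>b$ the semi-axes of the extent, its errors are

$$
\mathrm{MSE}_\parallel=\mathbb E\big(m_0\cdot(\hat p-p_0)\big)^2,\qquad
\mathrm{MSE}_\perp=\mathbb E\big(n_0\cdot(\hat p-p_0)\big)^2,\qquad
\mathrm{MSE}_\theta=\frac{\mathbb E\|\hat X-X_0\|_F^2}{2(a^2-b^2)^2}.
$$

If $\hat X$ has the correct axes and orientation $\hat\theta$, then $\mathrm{MSE}_\theta=\mathbb E\sin^2(\hat\theta-\theta_0)$. The problem is to find the smallest values of these errors, which we call the Bayes risks, and a smoother that attains them.

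## III. The aligned random matrix model

**Assumption 1.** The velocity is a planar Brownian motion with intensity $q$ per coordinate. At scan times,

$$
p_{t+T}=p_t+\tfrac T2(v_t+v_{t+T}),\qquad X_t=X(v_t):=a^2m_tm_t^{\mathsf T}+b^2n_tn_t^{\mathsf T}.
$$

Each scan gives $N\ge1$ detections

$$
z_{t,i}=p_t+a\,w^1_{t,i}m_t+b\,w^2_{t,i}n_t,
$$

where the $w$'s are independent standard Gaussians, independent of $v$. At a scan time $-L$ the state is $(p,v)=(0,se_1)$, and the motion runs from there in both time directions. □

This is the constant velocity model of [1], with $q=\sigma_a^2T$. Define

$$
\lambda=\frac NT,\quad \beta=\frac ba,\quad \iota=\Big(\frac1\beta-\beta\Big)^2,\quad
\tau=\Big(\frac{a^2}{\lambda q}\Big)^{1/4},\quad t_*=\frac{s^2}q,\quad
\kappa=\sqrt{\frac\iota3}\,\frac{a}{s\,t_*}.
$$

Here $\iota$ is the Fisher information about orientation in one detection, $\tau$ is the width of the RTS smoothing window, and $t_*$ is the time over which the heading persists. For example, $a=2$ m, $b=0.8$ m, $q=1\ \mathrm{m^2/s^3}$ and $s=10$ m/s give $\kappa\approx0.0024$.

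**Assumption 2.** We consider any sequence of models with $N$ and $\beta\in(0,1)$ fixed, such that

$$
T/\tau\to0,\qquad \tau/t_*\to0,\qquad L\sim\tau^{1/4}t_*^{3/4},\qquad \kappa\to\kappa_\infty<\infty.\qquad\square
$$

The state at $-L$ serves only to set the nominal speed. It is close enough to time $0$ that $|v_0|/s\to1$ in probability, and the smoother uses nothing from it except $s$.

We treat $a$ and $b$ as known. For $N\ge2$ this loses nothing in steady state, because the variables $|z_{t,1}-z_{t,2}|^2$ are i.i.d. and their law determines $a$ and $b$.

## IV. Closed form smoothing

### A. Error formulas

Put $\Gamma=\iota\lambda/s^2+2\sqrt\lambda/(b\sqrt q)$ and

$$
R_\parallel=\frac{a^{3/2}q^{1/4}}{2^{3/2}\lambda^{3/4}},\qquad
R_\theta=\frac{\sqrt q}{2s^2\sqrt\Gamma},\qquad
R_\perp=\frac b{2\sqrt\lambda}\Big(\frac1\Gamma+\frac q{s^2}R_\parallel\Big)^{1/2}.\tag1
$$

The term $qR_\parallel/s^2$ has a simple origin. The cross-track error of an estimated track changes in two ways. First, the track may slip sideways relative to the true heading, and the extent measures this slip. Second, the heading rotates, which turns along-track error into cross-track error. The second effect acts as white noise of intensity $qR_\parallel/s^2$, and it remains even if the slip is measured perfectly.

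### B. The smoother

Choose the units of time and length so that $\tau=q=1$, and set

$$
J=\frac{\iota\lambda}{s^2},\qquad \frac1{J_*}=\frac1J+\frac{2^{-3/2}}{s^2}.
$$

**Table II. Smoothing, in units with $\tau=q=1$**

1. *Pilot.* Let $Y$ be the linear interpolation of the scan centroids $\bar z_t$. Put $\tilde p=K*Y$ and $\tilde v=\tilde p'$. Let $\tilde m,\tilde n$ be the direction and normal of $\tilde v$.

2. *Slip.* At each scan compute the following, and hold $u$ constant until the next scan:
$$
S_t=\frac1N\sum_i(z_{t,i}-\tilde p_t)(z_{t,i}-\tilde p_t)^{\mathsf T},\qquad
u_t=-\frac{|\tilde v_t|\;\tilde n_t^{\mathsf T}S_t\tilde m_t}{a^2-b^2}.
$$

3. *Correction.* For $j\in\{J,J_*\}$ put
$$
c_j=(\beta^{-2}-1)\,\tilde n_0\cdot G_j*(Y-\tilde p)+jG_j'*u.
$$

4. *Output.* Put $\hat p=\tilde p_0+c_{J_*}(0)\tilde n_0$ and $\hat X=X(\hat v)$, where
$$
\hat v=\begin{cases}\tilde v_0+c_J'(0)\,\tilde n_0,&J\le s,\\ \tilde v_0-(E_{\sqrt J}*u)(0)\,\tilde n_0,&J>s.\end{cases}
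$$

All kernels have rational transfer functions. Each convolution is therefore a forward and a backward recursion, with constant work per scan.

**Theorem 1.** Under Assumptions 1 and 2, the smoother in Table II satisfies

$$
\mathrm{MSE}_\parallel\sim R_\parallel,\qquad \mathrm{MSE}_\perp\sim R_\perp,\qquad \mathrm{MSE}_\theta\sim R_\theta.\qquad\square
$$

Appendix B contains the proof.

## V. Lower bounds

**Theorem 2.** Under Assumptions 1 and 2, every sequence of estimators satisfies

$$
\liminf\frac{\mathrm{MSE}_\parallel}{R_\parallel}\ge(1+\kappa_\infty)^{-1/2},\qquad
\liminf\frac{\mathrm{MSE}_\perp}{R_\perp}\ge(1+\kappa_\infty)^{-1/4},\qquad
\liminf\frac{\mathrm{MSE}_\theta}{R_\theta}\ge1 .
$$

This holds even if the estimators are given the true states at all scans with $|t|\ge L$. □

Appendix C contains the proof. Together, the theorems give the following.

**Corollary 1.** Let Assumptions 1 and 2 hold.

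(i) If $\kappa\to0$, the three Bayes risks are asymptotic to (1), and the smoother in Table II attains all three.

(ii) If $a,b,q,s,N$ are fixed and $T\to0$, the cross-track Bayes risk has exact order $\lambda^{-7/8}$. After multiplication by $\lambda^{7/8}$, all its limit points lie in $[(1+\kappa)^{-1/4}C_0,\,C_0]$, where

$$
C_0=2^{-7/4}a^{3/4}b\,q^{5/8}s^{-1}.\qquad\square
$$

## VI. Comparison with linear smoothing

In physical units, $J=\iota\,(a/s\tau)^2$. It compares the size of the object with the distance travelled in one window. Formula (1) has three regimes.

| Regime | Leading term of $R_\perp$ |
|---|---|
| $J\ll1$ | $\beta^{3/2}R_\parallel\propto\lambda^{-3/4}$ |
| $1\ll J\ll t_*/\tau$ | $bs/(2\sqrt\iota\,\lambda)$ |
| $J\gg t_*/\tau$ | $C_0\lambda^{-7/8}$ |

The condition $\kappa\to0$ means $J\ll(t_*/\tau)^2$, so all three regimes occur within Corollary 1(i).

In the first regime the term $\iota\lambda/s^2$ in $\Gamma$ is negligible. The orientation of the extent is then learned from the motion of the centroid, which agrees with the explanation proposed in [1]. In the other two regimes the extent improves the cross-track position by an unbounded factor. The third regime concerns large, slow or very densely observed objects.

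Linearisation about the straight nominal track gives the cross-track variance $b/(2\sqrt{\lambda\Gamma})$; see Case A of Appendix B. For a fixed object this has order $\lambda^{-1}$, so it understates the Bayes risk by a factor of order $\lambda^{1/8}$.

In steady state, the conditional smoother of [1] estimates position by a weighted average of centroids. No tuning of such an average reaches the optimal rate.

**Corollary 2.** Let Assumptions 1 and 2 hold. Let $\hat p=\sum_tk_t\bar z_t$, with deterministic, exponentially decaying scalar weights such that $\sum k_t=1$ and $\sum tk_t=0$. Then $\mathrm{MSE}_\perp\ge(1-o(1))\beta^{3/2}R_\parallel$. For a fixed object this exceeds the Bayes risk by a factor of order at least $\lambda^{1/8}$. □

The proof is at the end of Appendix C.

## VII. Conclusions and future work

For the aligned constant velocity model under Assumption 2, one correction pass after a linear pilot attains the optimal order of all three errors. It also attains the optimal constants when $\kappa\to0$. For $\kappa_\infty>0$, the two position constants are determined only within the factors in Theorem 2. Closing this gap remains open, as do extensions to missed detections, clutter and additive sensor noise. Finite-sample performance has not been studied here.

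## Appendix

### A. Preliminary results

We use units with $\tau=q=1$, and write $R=2^{-3/2}$ and $\ell=(1+J_*)^{1/2}$. Then

$$
s\to\infty,\quad T\to0,\quad L\sim s^{3/2},\quad a^2=N/T,\quad JT=\iota N/s^2,\quad J=3\kappa^2s^4 .
$$

Since $J_*\le\min(J,s^2/R)$, it follows that

$$
\ell\lesssim s,\qquad \ell^3T\to0,\qquad T\sqrt J\to0.\tag2
$$

By passing to subsequences, it suffices to treat **Case A**, in which $J$ has a finite limit, and **Case B**, in which $J\to\infty$. In both cases,

$$
R_\parallel=R,\qquad R_\perp\sim\frac\beta{2\sqrt{J_*+2/\beta}},\qquad s^2R_\theta=\frac1{2\sqrt{J+2/\beta}}.
$$

For a random variable, $U=O(\epsilon)$ means that $U/\epsilon$ is bounded in $L^k$ for every $k<\infty$, and $U=o(\epsilon)$ means that $U/\epsilon\to0$ in every such $L^k$. A subscript $2$ restricts the statement to $L^2$. Estimates are uniform over $|t|\le2L$.

*Kernels.* We use the integrals

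$$
\frac1{2\pi}\int\frac{(1,\ \omega^2)\,d\omega}{A+B\omega^2+\omega^4}=\frac{(A^{-1/2},\ 1)}{2\sqrt{B+2\sqrt A}}.\tag3
$$

For bounded $j$, the kernels $G_j$ and their first three derivatives have a common exponential envelope. For $j\to\infty$, write $D_j=(\omega^2+\mu^2)(\omega^2+\alpha^2)$, with $\mu\sim\sqrt j$ and $\alpha=1/(\beta\mu)$. Partial fractions give

$$
jG_j=(1+O(j^{-2}))(\alpha^{-2}E_\alpha-\mu^{-2}E_\mu),\qquad
jG_j''=(1+O(j^{-2}))(E_\alpha-E_\mu).\tag4
$$

Hence $\|jG_j'\|_1\lesssim1/\alpha$ and $\|jG_j'\|_2^2\sim1/(4\alpha)$. Also $\|E_\mu\|_2^2=\mu/4$. In particular, each kernel $g$ applied to $u$ in Table II satisfies $\|g\|_1\lesssim\sqrt\ell\,\|g\|_2$.

*The frame.* The probability that $|v_t-se_1|\ge s/4$ for some $|t|\le2L$ is $O(e^{-c\sqrt s})$. So is the fraction of the mass of each kernel in Table II that lies outside $[-L,L]$. The resulting errors are smaller than every power of $1/s$. We call such errors negligible and omit them.

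In stochastic calculus we may therefore take $m_t=\rho(|v_t|/s)v_t/s$, with $n_t$ its rotation. Here $\rho$ is smooth, constant near $0$, and equal to $1/x$ for $x\ge1/3$. Then $(m_t,n_t)=(e_1,e_2)+o(1)$, and the increments of the frame are $O(|t-r|^{1/2}/s)$. With $W=e_2\cdot v$, Itô's formula gives, for $t\ge-L$,

$$
s\,dm_t=e_2\,dW_t+o(1)\,dv_t+O(s^{-1})dt,\qquad
s\,dn_t=\Lambda_t\,dv_t+O(s^{-1})dt.\tag5
$$

The matrix $\Lambda_t=-e_1e_2^{\mathsf T}+o(1)$ is bounded. Its trace is zero, because $n$ is a divergence-free function of $v$.

*The pilot.* Let $\varepsilon_t=\bar z_t-p_t$, and interpolate $p$ and $\varepsilon$ linearly. Given $v$, the values of $\varepsilon$ at the scans are independent centred Gaussians with covariance $T^{-1}(m_tm_t^{\mathsf T}+\beta^2n_tn_t^{\mathsf T})$. Let $\varepsilon^\circ$ be defined like $\varepsilon$, with $(m_t,n_t)$ replaced by $(e_1,e_2)$. Put

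$$
\gamma=-K''*dv,\qquad \nu=K*\varepsilon,\qquad \eta=\gamma+\nu,\qquad (x,y)=\gamma+K*\varepsilon^\circ .
$$

The process $x$ is independent of $W$.

**Lemma 1.** We have $\tilde p-p=\eta+O(\sqrt T)$ and $\tilde v-v=\eta'+O(\sqrt T)$. The processes $\eta$, $\eta'$ and $(\eta'+v)'$ are $O(1)$. Moreover, $\eta=(x,y)+o(1)$, $\eta'=(x',y')+o(1)$ and $\mathbb Ex_t^2\to R$.

*Proof.* Since $K+K''''$ is the Dirac mass, $K*p-p=-K'''*p'$ and $\gamma'=K*v-v$. Now use $p'=v+O(\sqrt T)$. The claims about $\nu$ and its derivatives follow by conditioning on $v$. Finally, $\mathbb Ex_t^2\to\|K''\|_2^2+\|K\|_2^2=R$ by (3). ∎

Consequently, the angle between $\tilde v_t$ and $v_t$ is $O(1/s)$.

The next lemma shows that $u$ measures the slip $n\cdot\eta'$ in white noise of intensity $1/J$. Define

$$
\zeta_t=-\frac s{N\sqrt\iota}\sum_iw^1_{t,i}w^2_{t,i},
$$

held constant between scans. Its variance is $1/(JT)$.

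**Lemma 2.** Let $g$ be the time reversal of a kernel applied to $u$ in Table II. Then

$$
\int gu=\int g\,n\cdot\eta'+\int g\zeta+O\big(\|g\|_1(\sqrt T+s^{-2})\big)+o_2\big(\|g\|_2/\sqrt J\big).
$$

*Proof.* Let $\Xi(v)=|v|\,m(v)n(v)^{\mathsf T}$, with the unsmoothed frame. This map is Lipschitz and homogeneous of degree one, and $u_t=-\operatorname{tr}(\Xi(\tilde v_t)S_t)/(a^2-b^2)$. With $X_t$ in place of $S_t$, the expression equals

$$
(n_t\cdot\tilde v_t)(m_t\cdot\tilde m_t)=n_t\cdot\eta_t'+O(\sqrt T+s^{-2}).
$$

Between scans, $n\cdot\eta'$ changes by $O(\sqrt T)$.

It remains to treat $S_t-X_t$. Put $d_t=\tilde p_t-p_t$ and

$$
C_t=a^{-2}\Big(\frac1N\sum_i(z_{t,i}-p_t)(z_{t,i}-p_t)^{\mathsf T}-X_t\Big).
$$

Then

$$
(S_t-X_t)/a^2=C_t-(\varepsilon_td_t^{\mathsf T}+d_t\varepsilon_t^{\mathsf T})/a^2+O(T),\qquad
\zeta_t=-\frac{s\,n_t^{\mathsf T}C_tm_t}{1-\beta^2}.
$$

So $S_t-X_t$ contributes $\zeta_t+s(\xi_t\cdot V_t+O(T))$ to $u_t$, where $\xi_t=(C_t,\varepsilon_t/a)$. The entries of $V_t$ are fixed linear combinations of entries of $\Xi(\tilde v_t/s)-m_tn_t^{\mathsf T}$ and $\Xi(\tilde v_t/s)\otimes d_t/a$. Thus $\xi_t=O(1)$ and $V_t=o(1)$. Given $v$, the $\xi_t$ are independent and centred.

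Let $V_t^{(A)}$ be $V_t$ computed with $\varepsilon_r$ set to zero in $Y$ for all $r\in A$. Removing one $\varepsilon_r$ changes $V_t$ by $O(\epsilon\sqrt Te^{-|t-r|/2})$, where $\epsilon=1/s+1/a$. For $t\ne r$, conditional independence gives

$$
\begin{aligned}
\mathbb E\big[(\xi_t\cdot V_t^{(t)})(\xi_r\cdot V_r^{(r)})\big]
&=\mathbb E\big[\xi_t\cdot(V_t^{(t)}-V_t^{(t,r)})\ \ \xi_r\cdot(V_r^{(r)}-V_r^{(t,r)})\big]\\
&=O(\epsilon^2Te^{-|t-r|}).
\end{aligned}
$$

The diagonal terms are $o(1)$. With $g_t$ the average of $g$ over $[t,t+T)$, Young's convolution inequality yields

$$
\mathbb E\Big(\sum_{|t|\le L}Tg_t\,\xi_t\cdot V_t^{(t)}\Big)^2=o(T\|g\|_2^2).
$$

Restoring $V_t$ and the $O(T)$ term costs $O((\epsilon\sqrt T+T)\|g\|_1)$. This is $o(\sqrt T\|g\|_2)$, because $\ell(\epsilon^2+T)\to0$. Finally, $s\sqrt T=\sqrt{\iota N/J}$. ∎

The pilot depends on future motion, so its integral against $dn$ is not an Itô integral. We interpret it pathwise.

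**Lemma 3.** Let $g$ be deterministic and Lipschitz, and let $B=k*dv$ with $k\in\{K',K''\}$. With integrals over $[-L,L]$,

$$
\int gB\cdot dn=O_2\Big(\frac{\|g\|_2}s+\frac{\|g\|_1}{s^2}\Big),
$$

$$
\int g\,\eta\cdot dn=-\frac1s\int gx\,dW+o_2\Big(\frac{\|g\|_2}s\Big)+O_2\Big(\frac{\|g\|_1}{s^2}\Big).
$$

*Proof.* The paths of $B$ and $\eta$ are $C^1$, so the Riemann–Stieltjes integrals exist. The drift in (5) contributes $O(\|g\|_1/s^2)$.

Let $dM=s^{-1}\Lambda\,dv$. In a Riemann sum, split the integral defining $B$ into the parts before, after and inside the current cell. In the limit,

$$
\begin{aligned}
\int gB\cdot dM={}&\int g_t\Big(\int_{r<t}k(t-r)\,dv_r\Big)\cdot dM_t
+\int\Big(\int_{t<r}g_tk(t-r)\,dM_t\Big)\cdot dv_r\\
&+\frac{k(0)}s\int g\operatorname{tr}\Lambda .
\end{aligned}
$$

The last term vanishes. The other two are Itô integrals, with $L^2$ norm at most $Cs^{-1}\|g\|_2\sup_t\|\Lambda_t\|_{L^4}$. This proves the first claim.

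The same bound applies to the trace-free matrix $\Lambda+e_1e_2^{\mathsf T}=o(1)$. This proves the part of the second claim that involves $\gamma$.

The part that involves $\nu$ is

$$
\sum_rT\varepsilon_r\cdot\int g(t)K_T(t-r)\,dM_t,
$$

where $K_T$ is $K$ averaged over the interpolation hat function. Given $v$, the summands are independent and centred. Replacing $\varepsilon_r$ by $\varepsilon_r^\circ$ and $dM$ by $-e_1dW/s$ therefore has mean square cost

$$
o(s^{-2})\sum_rT\int g(t)^2K_T(t-r)^2dt=o(\|g\|_2^2/s^2).\qquad∎
$$

### B. Proof of Theorem 1

We have $n_0\cdot\tilde n_0=1+O(s^{-2})$ and $m_0\cdot\tilde n_0=O(s^{-1})$, and both are bounded by one. The expansions below write each correction in step 4 as an $O(1)$ term plus a remainder. In $L^2$, the remainder is of smaller order than the error being computed. Hence we may replace $n_0\cdot\tilde n_0$ by $1$. For the same reason, $m_0\cdot(\hat p-p_0)=x_0+o_2(1)$, which gives $\mathrm{MSE}_\parallel\to R$.

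*Case A.* Here $J_*/J\to1$. Use Lemmas 1 and 2, together with $Y-\tilde p=\varepsilon-\eta+O(\sqrt T)$. Up to $o_2(1)$, the variables $n_0\cdot(\hat p-p_0)$ and $n_0\cdot\hat v$ equal $Z(0)$ and $Z'(0)$, where

$$
Z=y+(\beta^{-2}-1)G_J*(\varepsilon_2^\circ-y)+JG_J'*(y'+\zeta),\qquad \varepsilon_2^\circ=e_2\cdot\varepsilon^\circ.
$$

The transfer function acting on $y$ is $(1+\omega^4)/D_J$. Therefore

$$
Z=-G_J''*dW+\beta^{-2}G_J*\varepsilon_2^\circ+JG_J'*\zeta .
$$

The three inputs are uncorrelated and asymptotically white, with intensities $1$, $\beta^2$ and $1/J$. So $Z$ has asymptotic spectrum $1/D_J$, which is the Wiener error spectrum of the linearised model. By (3), $\mathbb EZ(0)^2\sim R_\perp$ and $\mathbb EZ'(0)^2\sim s^2R_\theta$.

*Case B, cross-track error.* Take $\mu,\alpha$ from (4) with $j=J_*$, so that $\mu\sim\ell\to\infty$. We work to accuracy $o_2(\ell^{-1/2})$.

Since $1/D_j\le1/(j\omega^2)$, the transfer functions from $\varepsilon$ and $dv$ to $G_j*(\varepsilon-\eta)$, and to its derivative, have $L^2$ norm $O(1/j)$. The first term of $c_j$ can thus be dropped.

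Let $g(t)=J_*G_{J_*}'(-t)$. By (2), the remainders in Lemmas 2 and 3 are $o_2(\ell^{-1/2})$. Integration by parts and (4) give

$$
\int g\,n\cdot\eta'=\int(E_\alpha-E_\mu)\,n\cdot\eta-\int g\,\eta\cdot dn+O(\ell^{-4}).
$$

The $E_\mu$ term cancels the cross-track error of the pilot, because

$$
\int E_\mu\,n\cdot\eta=n_0\cdot\eta_0+O(\mu^{-1}+\mu^{-1/2}s^{-1}).
$$

In the $E_\alpha$ term, write $\gamma=-B'$ with $B=K'*dv$. Integration by parts and Lemma 3 give

$$
\int E_\alpha\,n\cdot\gamma=\int E_\alpha'\,n\cdot B+\int E_\alpha B\cdot dn=O_2(\alpha+\sqrt\alpha/s+s^{-2}).
$$

By conditioning on $v$, $\int E_\alpha\,n\cdot\nu=\int E_\alpha\,(K*\varepsilon_2^\circ)+o_2(\sqrt\alpha)$. Applying the second part of Lemma 3, we obtain

$$
n_0\cdot(\hat p-p_0)=\int E_\alpha\,(K*\varepsilon_2^\circ)+\int g\zeta+\frac1s\int gx\,dW+o_2(\ell^{-1/2}).
$$

The first term is linear in the $w$'s, the second is quadratic in them, and the third is odd in $W$. They are therefore uncorrelated, and

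$$
\mathrm{MSE}_\perp\sim\frac{\beta^2\alpha}4+\frac1{4\alpha}\Big(\frac1J+\frac R{s^2}\Big)\sim\frac\beta{2\sqrt{J_*}}\sim R_\perp .
$$

*Case B, heading error.* Now $\mu\sim\sqrt J$, and we work to accuracy $o_2(J^{-1/4})$. The remainders in Lemma 2 are this small, by (2) and $J\lesssim s^4$.

If $J\le s$, the first term of $c_J'$ can be dropped as above. So can $\int E_\alpha u$. Indeed, replacing $n_t$ by $n_0$ and integrating by parts gives $\int E_\alpha\,n\cdot\eta'=O(J^{1/4}/s+\alpha)$, while $\int E_\alpha\zeta=O(\sqrt{\alpha/J})$.

Thus, in both branches of step 4,

$$
\begin{aligned}
n_0\cdot\hat v&=n_0\cdot\eta_0'-\int E_\mu\,(n\cdot\eta'+\zeta)+o_2(J^{-1/4})\\
&=\int E_\mu(t)(W_t-W_0)\,dt-\int E_\mu\zeta+o_2(J^{-1/4}).
\end{aligned}
$$

The second line uses $(\eta'+v)'=O(1)$ and the bound on frame increments. The second moment is asymptotic to $1/(4\mu)+\mu/(4J)\sim s^2R_\theta$.

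*Extent error.* In both cases $\sin(\hat\theta-\theta_0)=n_0\cdot\hat v/|\hat v|$. Since $|\hat v|\ge|\tilde v_0|$, the ratio $s/|\hat v|$ is at most $2$ outside a negligible event. It tends to $1$ in probability. The leading terms of $n_0\cdot\hat v$ are Gaussian polynomials of degree at most two, so their normalised squares are uniformly integrable. Hence $\mathrm{MSE}_\theta\sim R_\theta$. ∎

### C. Proof of Theorem 2

Given the states at $\pm L$, everything outside $(-L,L)$ is independent of everything inside. We may therefore work with finitely many velocities and detections.

A *field* $h=(h_t)$ is a direction in which to perturb the velocities at the scans. We interpolate it linearly. It displaces the position $p_t$ by $H_t=\int_{-L}^th$.

A field is *radial* if it is linear between the knots $\delta\mathbb Z$, where $\delta$ is a multiple of $T$, and has knot values $\varphi_tm_t$. Each $\varphi_t$ must be a smooth function of the headings at the knots. Such a field changes the speeds at the knots and leaves their headings fixed.

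We use sums $h=h^c+h^r$, with $h^c$ deterministic and $h^r$ radial. Each part must be supported in $|t|<L$, be bounded by a power of $s$, and have total displacement zero. We call such fields *admissible*.

Let $\chi$ be a fixed Lipschitz function of $\max_{|t|\le L}|v_t-se_1|/s$, with the maximum taken over scans. It takes values in $[0,1]$, equals $1$ up to $1/4$, and vanishes from $1/2$. Write $\Delta U_t=U_{t+\delta}-U_t$, and define

$$
P^c=\int|(h^c)'|^2,\qquad
P^r=\mathbb E\,\chi^2\sum_{t\in\delta\mathbb Z}\Big(\frac{|\Delta(\varphi m)_t|^2}\delta+\frac{\varphi_t^2}{|v_t|^2}\Big),
$$

$$
I(h)=\big(\sqrt{P^c}+\sqrt{P^r}\big)^2+\mathbb E\,\chi^2\sum_{t\in T\mathbb Z}T\Big((m_t\cdot H_t)^2+\frac{(n_t\cdot H_t)^2}{\beta^2}+\frac{Js^2}{|v_t|^2}(n_t\cdot h_t)^2\Big).
$$

**Lemma 4.** Let $h$ be admissible. Up to negligible terms in the denominators,

$$
\mathrm{MSE}_\theta\ge\frac{\big(\mathbb E\,\chi\cos(2\theta_0)\,n_0\cdot h_0/|v_0|\big)^2}{I(h)}.
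$$

If $h^c_0=0$, then also

$$
\mathrm{MSE}_\parallel\ge\frac{(\mathbb E\,\chi\,m_0\cdot H_0)^2}{I(h)},\qquad
\mathrm{MSE}_\perp\ge\frac{(\mathbb E\,\chi\,n_0\cdot H_0)^2}{I(h)}.
$$

*Proof.* Let $\pi$ be the joint density of velocities and detections. Let $\mathcal D$ denote differentiation along $h$ with the detections fixed, and put $\Sigma=\pi^{-1}\operatorname{div}(\chi\pi h)$.

The field is tangent to the affine spaces on which $(p_L,v_L)$ is constant, and the estimate is constant along it. Integration by parts on these spaces gives $\mathbb E[U\Sigma]=-\mathbb E[\chi\mathcal DU]$. We take for $U$ the errors

$$
(\hat X-X_0)_{12}/(a^2-b^2),\qquad m_0\cdot(\hat p-p_0),\qquad n_0\cdot(\hat p-p_0),
$$

each of which may be assumed square integrable. If $h_0^c=0$, then $\mathcal Dm_0=\mathcal Dn_0=0$. The Cauchy–Schwarz inequality gives the claims with $\mathbb E\Sigma^2$ in place of $I(h)$.

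The likelihood part of $\Sigma$ is centred given $v$. By the Gaussian Fisher information formula, its second moment is the last term of $I(h)$, since $N/a^2=T$ and $N\iota=JTs^2$.

The prior part is linear in $h$, and terms with $\mathcal D\chi$ are negligible. The field $h^c$ contributes $-\chi\int(h^c)'\cdot dv$, whose second moment is at most $P^c$. The field $h^r$ contributes $\chi\sigma+\mathcal D\chi$, where $\mathcal D$ is now taken along $h^r$ and

$$
\sigma=\sum_{t\in\delta\mathbb Z}\Big(-\frac{\Delta(\varphi m)_t\cdot\Delta v_t}\delta+\frac{\varphi_t}{|v_t|}\Big).
$$

The identity $\mathbb E\chi^2\sigma^2=-\mathbb E\mathcal D(\chi^2\sigma)$ gives

$$
\mathbb E(\chi\sigma+\mathcal D\chi)^2=-\mathbb E\chi^2\mathcal D\sigma+\mathbb E(\mathcal D\chi)^2 .
$$

At the knots, $\varphi$ and $m$ are constant along $h^r$. Hence $-\mathbb E\chi^2\mathcal D\sigma=P^r$, and the triangle inequality completes the proof. ∎

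For $f\in C_c^\infty$ and a unit vector $e$, the *deterministic field with profile* $fe$ is

$$
h_t=\frac{f(t+T)-f(t-T)}{2T}\,e .
$$

Its total displacement is zero. It vanishes at time $0$ if $f$ is even.

*Case A.* The profiles $fe_1$ and $fe_2$ give, respectively,

$$
I(h)=\int(f^2+f''^2)+o(1),\qquad I(h)=\int(\beta^{-2}f^2+Jf'^2+f''^2)+o(1).
$$

Replace $J$ by its limit. In the first formula, take even $f$ close to $K$ in the Sobolev space $H^2$. In the second, take even $f$ close to $G_J$, or odd $f$ close to $G_J'$. Lemma 4 gives the asymptotic lower bounds $K(0)$, $G_J(0)$ and $-G_J''(0)/s^2$. By (3), these are asymptotic to $R_\parallel$, $R_\perp$ and $R_\theta$.

*Case B, extent.* Use the profile $J^{-1/2}F(\sqrt Jt)e_2$, with $F\in C_c^\infty$. By (2),

$$
I(h)\sim\sqrt J\int(F'^2+F''^2).
$$

Derivatives of functions in $C_c^\infty$ are dense in $H^1$, so we may let $F'$ approach $e^{-|t|}$. This gives the bound $1/(2s^2\sqrt J)\sim R_\theta$.

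*Case B, position.* Choose $\delta\sim\sqrt{12/J}$. Then $\delta\to0$, $\delta/T\to\infty$, and

$$
\frac2{\delta s^2}\to\kappa_\infty,\qquad \frac{J\delta}{6s^2}\to\kappa_\infty.\tag6
$$

Fix $f\in C_c^\infty$ with $f(0)=1$, and put

$$
Q=\int(f^2+2\kappa_\infty f'^2+f''^2).
$$

By (3) and the Cauchy–Schwarz inequality in frequency,

$$
\sup_fQ^{-1}=R(1+\kappa_\infty)^{-1/2}.\tag7
$$

The next lemma is the main construction. In part (b), changes of speed alone displace the track sideways.

**Lemma 5.** In Case B, let $l\to\infty$ with $l\lesssim s$.

(a) There are admissible radial fields with $H_0=e_1+o(1)$ and $I(h)\to Q$.

(b) For each $F\in C_c^\infty$ there are admissible radial fields, supported in $|t|\le Cl$, such that

$$
H_t=\Phi_t^\circ e_1+\frac lsF(t/l)e_2+o(1),\qquad \sqrt J\,n_t\cdot h_t=U_t+o(1).
$$

Here $\Phi_t^\circ$ and $U_t$ are centred and $O(1)$, and

$$
P^r+\sum_{t\in T\mathbb Z}T\,\mathbb E\big[(\Phi_t^\circ)^2+U_t^2\big]=lQ\|F'\|_2^2+o(l).
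$$

*Proof.* Given finitely supported knot values $\Phi_t$, put $\varphi_t=(\Phi_t-\Phi_{t-\delta})/\delta$. Summation by parts shows that, on the cell starting at the knot $t$,

$$
H=\Phi_tm_t-\sum_{r<t}\Phi_r\Delta m_r+\text{error},\qquad |\text{error}|\le\delta(|\varphi_t|+|\varphi_{t+\delta}|).\tag8
$$

We first construct fields whose total displacement is small, and then make it zero.

*Step 1: displacement.* For $\psi\in C_c^\infty$, let $h[\psi]$ be the radial field given by

$$
\Phi_t=s\sum_{r\in\delta\mathbb Z}f(t-r)\,\psi(r/l)\;e_2\cdot\Delta m_r .
$$

Define the Gaussian variables $\Phi^\circ,\varphi^\circ$ by replacing $s\,e_2\cdot\Delta m_r$ with $\Delta W_r$, and hold them constant on cells. By (5) and the Burkholder inequality, $\Phi$, $\varphi$ and $\Delta\varphi/\delta$ differ from their Gaussian versions by $o(1)$. Up to $o(1)$, the variances of those versions are $\psi(t/l)^2$ times $\|f\|_2^2$, $\|f'\|_2^2$ and $\|f''\|_2^2$, respectively.

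Divide the support into $O(l)$ blocks of length about one. On a block or part of a block, the increments of $sm$ and $e_2W$ differ by $o(1)$. Summation by parts therefore gives

$$
s\sum\Phi_r\Delta m_r=e_2\sum\Phi_r^\circ\Delta W_r+o(1).
$$

The block sums on the right are $O(1)$, have a bounded range of dependence, and have means $\sum\delta\psi(r/l)$. Their total fluctuation is $O(\sqrt l)$. Writing $H_\infty$ for the total displacement, (8) yields

$$
H_t=\Phi_t^\circ e_1-\frac ls\Big(\int_{-\infty}^{t/l}\psi\Big)e_2+o(1),\qquad
H_\infty=-\frac ls\Big(e_2\int\psi+o(1)\Big).\tag9
$$

*Step 2: cost.* For unit vectors $m$,

$$
|\Delta(\varphi m)_t|^2=(\Delta\varphi_t)^2+\varphi_t\varphi_{t+\delta}|\Delta m_t|^2 .
$$

Also $s^2|\Delta m_t|^2=(\Delta W_t)^2+o(\delta)$, and the covariance of $\varphi^\circ_t$ with $\Delta W_t/\sqrt\delta$ is $O(\sqrt\delta)$. Hence

$$
P^r=l\|\psi\|_2^2\Big(\|f''\|_2^2+\frac2{\delta s^2}\|f'\|_2^2\Big)+o(l).
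$$

Now let $t=r+\varrho\delta$ be a scan in the cell starting at the knot $r$. We have

$$
s\,n_t\cdot m_r=s\,n_t\cdot(m_r-m_t)=W_r-W_t+o(\sqrt\delta),
$$

and likewise at $r+\delta$. Since $J\delta/s^2$ is bounded, $\sqrt J\,n_t\cdot h_t=U_t+o(1)$, where

$$
U_t=-\frac{\sqrt J}s\,\varphi_r^\circ\big(W_t-(1-\varrho)W_r-\varrho W_{r+\delta}\big).
$$

The bridge in parentheses is independent of $\varphi_r^\circ$, and its variance is $\delta\varrho(1-\varrho)$. So $U_t$ is centred, and

$$
\sum_tT\,\mathbb EU_t^2=l\|\psi\|_2^2\,\frac{J\delta}{6s^2}\|f'\|_2^2+o(l).
$$

By (6) and (9), the field $h[-F']$ has all the properties in (b), except that $H_\infty=o(l/s)$ need not be zero.

For (a), take $\Phi_t=f(t)$. By (8), $H_t=f(t)e_1+o(1)$, and beyond the support of $f$ we have $H_t=H_\infty=O(1/s)$. The same calculations show that the cost on a fixed interval containing that support tends to $Q$.

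*Step 3: removing the total displacement.* Take $\psi_1\in C_c^\infty(1,2)$ with $\int\psi_1=1$. Let $h^{(1)}$ be the radial field with $\varphi_t=\psi_1(t/l)/s$, and let $h^{(2)}=h[-\psi_1]$. Both vanish for $t\le0$, and both cost $O(1)$ per unit time. By (9), their total displacements are the columns of $(l/s)M$, where $M=\mathrm I+o(1)$.

Subtract from the field the combination of $h^{(1)}$ and $h^{(2)}$ with coefficient vector $(s/l)M^{-1}H_\infty$. Multiply the result by a smooth cutoff in $M$ that equals $1$ for $\|M-\mathrm I\|\le1/4$ and $0$ for $\|M-\mathrm I\|\ge1/2$. The coefficients and the cutoff depend only on the knot headings, so the new field is radial. Its total displacement is zero. It is bounded by a power of $s$ because $1/\delta\lesssim s^2$.

The cutoff is $1+o(1)$. In (b) the coefficients are $o(1)$, so Hölder's inequality preserves all the estimates. In (a) they are $O(1/l)$. The correction and the residual displacement then last for a time $O(l)$, and together they cost $O(1/l+l/s^2)\to0$. ∎

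Lemma 4, Lemma 5(a) and (7) give the along-track bound.

For the cross-track bound, define

$$
\frac1{l^2}=\frac1J+\frac1{Qs^2},\qquad \vartheta=\frac{l^2}{Qs^2}=1-\frac{l^2}J,\qquad A=\frac{\vartheta s}l .
$$

Then $l\to\infty$, $l\lesssim s$ and $A^2Q=\vartheta\le1$. Let $F\in C_c^\infty$ be even. Let $h^r$ be $A$ times the field of Lemma 5(b), and let $h^c$ be the deterministic field with profile $(1-\vartheta)F(t/l)e_2$. Their sum satisfies

$$
H_t=A\Phi_t^\circ e_1+F(t/l)e_2+o(1),\qquad
\sqrt J\,n_t\cdot h_t=AU_t+\sqrt{1-\vartheta}\,F'(t/l)+o(1).
$$

Since $P^c=O(l^{-3})$ and $U_t$ is centred,

$$
\frac{I(h)}l=\beta^{-2}\|F\|_2^2+(A^2Q+1-\vartheta)\|F'\|_2^2+o(1)=\beta^{-2}\|F\|_2^2+\|F'\|_2^2+o(1).
$$

Moreover, $h_0^c=0$ and $\mathbb E\,\chi\,n_0\cdot H_0\to F(0)$. Apply Lemma 4, and let $F$ approach $e^{-|t|/\beta}$ in $H^1$. Using $Q^{-1}\le R$, we get

$$
\mathrm{MSE}_\perp\ge(1-o(1))\,\frac\beta2\Big(\frac1J+\frac1{Qs^2}\Big)^{1/2}\ge(1-o(1))\,(QR)^{-1/2}R_\perp .
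$$

Optimising over $f$ with (7) completes the proof of Theorem 2. ∎

*Proof of Corollary 2.* The vector $\sum k_tp_t-p_0$ is a centred isotropic Gaussian, with variance $\sigma_0^2$ per coordinate, say. Since $n_0=e_2+o(1)$, its cross-track second moment is $(1+o(1))\sigma_0^2$. Given $v$, the noise $\sum k_t\varepsilon_t$ is centred, with covariance at least $\beta^2T^{-1}\sum k_t^2$ times the identity. Hence

$$
\mathrm{MSE}_\perp\ge(1-o(1))\Big(\sigma_0^2+\beta^2T^{-1}\sum k_t^2\Big).
$$

The bracket is the mean square error in direction $e_2$ of the same estimator when the extent is frozen at $\operatorname{diag}(a^2,b^2)$. The argument of Case A applies to that model with $J=0$ and $\chi=1$. It bounds the bracket below by $(1-o(1))G_0(0)=(1-o(1))\beta^{3/2}R$. ∎
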